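# A Sharp Weighting Threshold for Stochastic Gradient Descent in Score-based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a score-based generative model predicts the clean data, the usual loss weights blow up as the noise vanishes. Convergence analyses of Stochastic Gradient Descent (SGD) assume that this singularity has been cut off. We ask what happens when it is left in place. For the weightings $\lambda(t)=\sigma_t^k$, uniform time sampling, and two-layer ReLU networks in the Neural Tangent Kernel limit, the answer changes exactly at the standard choice $k=2$. At $k=2$, randomly stopped SGD with harmonic step sizes converges to the minimizer, although the initial loss is infinite and the stochastic gradient has no mean. For every $k<2$, it diverges under every non-increasing schedule with $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. With a small constant step $\gamma$, the error becomes exponentially large in a power of $1/\gamma$ within $o(1/\gamma)$ iterations. The location of the threshold is an effect of overparameterization. For a linear denoiser in dimension $d$, it equals $0$ when $d=1$ and $2-(1+o(1))\sqrt{8/(\pi d)}$ as $d\to\infty$.

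## 1 Introduction

Score-based generative models learn to denoise data at all noise levels, and generate samples by running the noising process backward (Ho et al., 2020; Song et al., 2021). Their loss combines the noise levels $\sigma_t$ through a weighting $\lambda(t)$, most often $\lambda(t)=\sigma_t^2$.

Sampling guarantees take an accurate score as their input (Chen et al., 2023). Whether training provides one has been studied through the Neural Tangent Kernel (NTK; Jacot et al., 2018), for two-layer networks that predict the clean data. Han et al. (2024) treat gradient descent with $\lambda(t)\asymp\sigma_t^4$. Strasman, Surendran and Le Corff (2026) treat SGD. They compare the weightings $\sigma_t^k$, $k=0,\dots,4$, and argue for $k=2$ from their upper bounds and an experiment. In their parameterization, a sample drawn at a uniform time $t$ receives a weight $c(t)\asymp t^{k/2-2}$, and their NTK theorem assumes that $c$ is bounded. It therefore covers $k=2$ only after small times are removed, and its admissible step size vanishes with the cutoff.

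Existing results do not say whether the cutoff is needed. In practice, the weight is often clipped (Hang et al., 2023). Hong et al. (2026) study the analogous singularity in flow matching through the second moment of the stochastic gradient. Here that moment is already infinite for $k\le3$, and the first moment is infinite for $k\le2$. The infinite-variance theory of Wang et al. (2021) and Blanchet et al. (2024) requires a finite first moment. Gürbüzbalaban et al. (2021) study SGD through products of random matrices, in finite dimension and with inputs that have all moments.

We analyze SGD with the singular weight itself. Our contributions are the following.

- For linear denoisers, we compute the small-step Lyapunov exponent. This gives an exact critical exponent $k_d$, which tends to $2$. At $k=2$, the critical step size is of order $d^{-1/2}e^{-\sqrt{\pi d/2}}$.
- For infinitely wide two-layer ReLU networks and $2\le k\le4$, we prove a non-asymptotic error bound that tends to zero. It requires no time cutoff, no localization of the inputs, and no growth assumption on the iterates.
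- For the same networks and every $k<2$, we prove that SGD blows up with high probability, however small the step size. Clipping the weight at a level $c_\infty$ does not prevent this unless the step size is at most $1/c_\infty$, up to logarithmic factors.

To our knowledge, these are the first convergence and divergence theorems for diffusion training with a non-integrable weight.

## 2 Notation and Background

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$. Constants denoted by $C$, or hidden in $\lesssim$ and $\asymp$, may change from line to line. Unless stated otherwise, they depend only on $d$, $k$, the data distribution and the forward process.

### 2.2 Score-based Generative Models

**Forward noising process.** Let $X_0\sim\pi_{\rm data}$ on $\mathbb R^d$ and $\mathrm dX_t=-\alpha\beta_tX_t\,\mathrm dt+\sqrt{2\beta_t}\,\mathrm dB_t$ on $[0,T]$. We take $\alpha\ge0$ and $\beta$ bounded above and below by positive constants. For each $t$ we may write $X_t=m_tX_0+\sigma_tZ$, with $Z$ an independent standard Gaussian vector and
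$$m_t\asymp1,\qquad 0\le 1-m_t\lesssim t,\qquad\sigma_t^2\asymp t.$$
The density of $X_t$ is denoted by $p_t$.

**Score matching.** A denoiser $f$ defines the score model $(m_tf(x,t)-x)/\sigma_t^2$. The true score corresponds to $f^\star(x,t)=\mathbb E[X_0\mid X_t=x]$. Throughout, $\lambda(t)=\sigma_t^k$ with $k\le4$, and the training time $t$ is uniform on $(0,T]$ and independent of $(X_0,Z)$. The weighted score matching loss is
$$\mathcal L(f)=\tfrac12\mathbb E\big[c(t)|f(X_t,t)-f^\star(X_t,t)|^2\big],\qquad c(t)=Tm_t^2\sigma_t^{k-4}\asymp t^{-p},\qquad p=2-\frac k2.$$
At iteration $j$, SGD draws a fresh triple $(X_0^{(j)},t_j,Z_j)$ and takes a gradient step of deterministic size $\gamma_j>0$ on $\frac12c(t_j)|f(X^{(j)}_{t_j},t_j)-X_0^{(j)}|^2$. When $k<2$, the weight $c(t)$ has tail index
$$a:=1/p=2/(4-k)\in(0,1).$$

## 3 Stability for Linear Score Parameterizations

We begin with a model that can be solved exactly. Let $\alpha=1$, $\beta\equiv1$ and $\pi_{\rm data}=\mathcal N(0,I_d)$, and train $f(x,t)=\Theta x$ with a constant step $\gamma$. For two runs that use the same samples and start from different matrices, define the Lyapunov exponent
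$$\chi=\lim_{n\to\infty}n^{-1}\log\|\Theta_n-\Theta_n'\|.$$
The runs merge exponentially fast if $\chi<0$ and separate exponentially fast if $\chi>0$. Let $\xi$ be the absolute value of one coordinate of a uniform unit vector in $\mathbb R^d$, and set
$$F_d(a)=\mathbb E\big[\xi^a\cos\big(a(\tfrac\pi2+\arcsin\xi)\big)\big].$$

**Theorem 3.1.** *The limit $\chi$ exists almost surely and is deterministic.*

1. *If $2<k\le4$, there is $C=C(k,T)$ such that $\chi<0$ for all $\gamma\le d^{-C}/C$.*
2. *If $k=2$ and $\gamma\le d^{-3/2}$, then, with a remainder bounded in terms of $T$ only,*
$$\chi=\frac\gamma2\Big(\sqrt{\pi d/2}+\log(\gamma\sqrt d)+O(1)\Big).$$
3. *If $k<2$, then $\gamma^{-a}\chi$ converges to a positive multiple of $F_d(a)$ as $\gamma\to0$. The function $F_d$ has a unique zero $a_d$ in $(0,1)$. Put $k_d=4-2/a_d$. For all small $\gamma$, we have $\chi>0$ if $k<k_d$ and $\chi<0$ if $k_d<k<2$. Moreover,*
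$$k_1=0,\qquad 2-k_d\sim\sqrt{8/(\pi d)}\quad\text{as }d\to\infty.$$

The proof is in Appendix A. An infinite mean weight thus does not by itself cause instability, since in each fixed dimension an interval of exponents below $2$ is stable. This interval closes as $d$ grows. The next section shows that overparameterization closes it already for two-dimensional data.

## 4 Overparameterized Two-Layer Networks

### 4.1 Setting

**Assumption 1.** The dimension satisfies $d\ge2$, and $\pi_{\rm data}$ has a bounded density and finite moments of all orders.

This assumption holds throughout the section. The convergence theorem uses only the moment condition.

**Neural network parameterization.** Fix $b\in\{0,1\}$ and let $u=(x,t,b)\in\mathbb R^{d+2}$. Consider
$$f^m(u;W)=\frac1{\sqrt m}\sum_{i=1}^mA_i\big(\langle W_i,u\rangle_+-\langle W_i^{(0)},u\rangle_+\big).$$
The vectors $A_i$ are uniform on $\{\pm1\}^d$ and fixed. The vectors $W_i$ start from standard Gaussian values $W_i^{(0)}$ and are trained. All initial weights are independent. For $b=0$, this is the network of Strasman et al. (2026) with its initial output subtracted, as in Chizat et al. (2019). The choice $b=1$ adds biases.

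Let $\rho$ be the law of the input $U=(X_t,t,b)$, and let $\mu(\mathrm du)=c(t)\rho(\mathrm du)$.

**Neural Tangent Kernel.** The limiting kernel is $KI_d$, where (Cho and Saul, 2009)
$$K(u,u')=|u||u'|\,\kappa\Big(\frac{\langle u,u'\rangle}{|u||u'|}\Big),\qquad\kappa(s)=\frac s4+\frac{s\arcsin s}{2\pi}=\frac s4+\sum_{D\ge1}\kappa_Ds^{2D},\qquad\kappa_D\asymp D^{-3/2}.\tag{1}$$
Let $\mathcal H$ be its reproducing kernel Hilbert space. At infinite width, SGD becomes
$$f_{j+1}=f_j-\gamma_jc(t_j)K(\cdot,U_j)\big(f_j(U_j)-X_0^{(j)}\big),\qquad f_0=0.\tag{2}$$
We state our results for (2). By Lemma D.2, at any fixed horizon they also hold for all sufficiently wide networks, up to constant factors.

**Training target.** These networks are positively homogeneous of degree one in $u$. For $k\ge2$, let $f^\dagger$ minimize $\mathcal L$ among all measurable functions with this property (Lemma D.1). If $b=1$, homogeneity is no restriction and $f^\dagger=f^\star$.

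### 4.2 Convergence Result

Set $\tau_n=1+\sum_{j<n}\gamma_j$. Since $\mathcal L$ can be infinite along the trajectory, we measure the error with
$$\|w\|_\gamma^2=\mathbb E\big[(c(t)\wedge\gamma^{-1/20})\,|w(U)|^2\big].$$
This norm dominates a multiple of $\|w\|_\rho$ and increases to $\|w\|_\mu$ as $\gamma\to0$. The algorithm itself uses the full weight. Finally, let
$$\mathcal H_0=\{h\in\mathcal H:h(x,0,b)=x\text{ for all }x\},\qquad\mathcal A(\tau)=\inf_{h\in\mathcal H_0}\Big\{\|h-f^\dagger\|_\mu^2+\frac{1+\|h\|_{\mathcal H}^2}{\sqrt\tau}\Big\}.$$

**Theorem 4.1.** *Let $2\le k\le4$. There are $\varepsilon_0>0$ and $C<\infty$ with the following property. If*
$$\tau_j\le\varepsilon_0\log(1/\gamma_j)\qquad\text{for all }j<n,\tag{3}$$
*then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\frac1{\tau_n}\sum_{j<n}\gamma_j\|f_j-f^\dagger\|_{\gamma_j}^2\le C\delta^{-4}\mathcal A(\tau_n).$$
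*Moreover, $\mathcal A(\tau)\to0$ as $\tau\to\infty$.*

Condition (3) holds for all $j$ under the schedule $\gamma_j=C_\gamma/(j+1)$ of Strasman et al. (2026), once $C_\gamma$ is small. Their bound contains a term proportional to $C_\gamma(\sup c)^{1/2}$ that does not decay with $n$. The bound above tends to zero and allows $\sup c=\infty$.

At $k=2$, the algorithm never stops making unstable steps. A step multiplies the residual at its own sample by $1-\gamma_jc(t_j)K(U_j,U_j)$. If $\sum_j\gamma_j=\infty$, the Borel–Cantelli lemma shows that these factors are almost surely unbounded.

**Sketch of proof.** Take $k=2$, and let $r$ be the error at zero noise relative to the distance in $\mathcal H$ from a comparison function. Samples with $t\lesssim\gamma$ overshoot. They increase a fractional power of this distance at relative rate $O(\gamma r)$. Each dyadic range of times between two fixed powers of $\gamma$ decreases it at a rate of order $\gamma r^2$, and there are of order $\log(1/\gamma)$ such ranges. The net rate is at most $C\gamma/\log(1/\gamma)$, which (3) controls. Appendix B completes the proof by a supermartingale argument in the manner of Robbins and Siegmund (1971).

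### 4.3 Divergence Result

**Theorem 4.2.** *Let $k<2$. There are $\theta\in(0,1-a)$ and $C<\infty$ with the following property. Let*
$$\gamma\le1/C,\qquad\log^C(1/\gamma)\le S\le\gamma^{-\theta},\qquad L=\lceil S\gamma^{-a}\rceil,\qquad n\ge2L.$$
*Suppose that $\gamma/2\le\gamma_j\le\gamma$ for $n-2L\le j<n$. Then, for every $f\in L_2(\rho)$ and every value of $f_{n-2L}\in\mathcal H$,*
$$\mathbb P\big(\|f_n-f\|_\rho\le\exp(S^\theta)\ \big|\ f_{n-2L}\big)\le CS^{-\theta}.$$

With a constant step and $S=\gamma^{-\theta}$, the error exceeds $\exp(\gamma^{-\theta^2})$ after $o(1/\gamma)$ iterations, with probability tending to one. Reducing the step size therefore increases the guaranteed error. A good starting point does not help.

**Sketch of proof.** The effect of one label on later iterates is a sum of kernel sections whose coefficients have tail index $a<1$. A few large terms carry most of the total mass, as in sums of independent variables with such tails (Darling, 1952). The difficulty is that SGD chooses signs and locations adaptively, so these terms could cancel. In the stable regime of Theorem 3.1, they do.

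We show that little mass lands in any small set, even one chosen from the past. The large terms thus lie in well-separated directions. By (1), the ReLU kernel contains every even degree with polynomial weight, so separated terms cannot cancel. The function stays comparable to the total mass, which then grows multiplicatively. Details are in Appendix C.

### 4.4 The Threshold

As in Ghadimi and Lan (2013), let $J_n$ be independent of the samples, with $\mathbb P(J_n=j)$ proportional to $\gamma_j$ for $j<n$.

**Corollary 4.1.** *The following limits hold in probability.*

1. *If $2\le k\le4$ and $\gamma_j=C_\gamma/(j+1)$ with $C_\gamma$ small enough, then $\|f_{J_n}-f^\dagger\|_\rho\to0$. The same holds for the step-weighted average of the iterates.*
2. *If $k<2$, then $\|f_{J_n}-f^\star\|_\rho\to\infty$ for every non-increasing schedule with $\gamma_j\to0$ and $\sum_j\gamma_j=\infty$. If $\gamma_j=C_\gamma(j+1)^{-s}$ with $0<s\le1$, then also $e^{-n^{\theta'}}\|f_n-f^\star\|_\rho\to\infty$ for some $\theta'>0$.*

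For $b=1$, the first statement shows that a single run drives the score error on $[\epsilon,T]$ to zero for every $\epsilon>0$. This is the error that enters sampling bounds with early stopping. For $k<2$, the instability also survives a cutoff during training.

**Corollary 4.2.** *Let $k<2$, and let the weight be clipped or set to zero wherever $c(t)>c_\infty$. Theorem 4.2 remains valid, with a larger $C$, whenever $\gamma c_\infty\ge S^{2/a}$.*

Since $S$ may be polylogarithmic in $1/\gamma$, a small constant step can avoid blow-up only if $\gamma c_\infty$ is at most polylogarithmic.

## 5 Discussion

Among the weightings $\sigma_t^k$, the standard choice $k=2$ puts the most weight on low noise that SGD can tolerate in the kernel limit. This threshold is not the one at which the gradient variance becomes infinite, which is $k=3$. Nor does it follow from an infinite mean alone, as Theorem 3.1 shows.

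The results concern plain single-sample SGD with clean-data prediction and uniform times. Adaptive optimizers, importance sampling and output preconditioning change the effective weight and are not covered. The passage to finite width is qualitative, and the exponent $\theta$ is not optimized. At $k=2$, we prove convergence for the randomly stopped and averaged iterates under (3). The last iterate, and schedules that decay more slowly, remain open there.

## Appendix A. Proof of Theorem 3.1

Constants in this appendix do not depend on $d$. The input $G=X_t$ is standard Gaussian and independent of $t$, and $\xi=|G_1|/|G|$ is independent of $|G|$. Put
$$B=\gamma|G|^2\xi,\qquad\psi=\tfrac\pi2+\arcsin\xi,\qquad\varphi(z)=\tfrac12\log(1-2\xi z+z^2)=\log|1+e^{i\psi}z|.$$
Uniformly in $\xi$, we have $\log|1-z|\le\varphi(z)\le\log(1+z)$, and $\varphi(z)=-\xi z+O(z^2)$ for $z\le\frac12$.

A step multiplies each row of $\Theta_j-\Theta_j'$ by $I_d-\gamma c(t)GG^\top$. By rotation invariance, the log-norm of a nonzero row is a random walk with increments distributed as $\varphi(Bc(t))$, an observation that goes back to Cohen and Newman (1984). The increments are integrable, so $\chi=\mathbb E\varphi(Bc(t))$.

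We use two integrals. For $0<a<1$ and $\omega\in\mathbb C\setminus(-\infty,0]$,
$$\int_0^\infty\log(1+\omega z)\frac{a\,\mathrm dz}{z^{1+a}}=\frac{\pi\omega^a}{\sin\pi a},\qquad\int_0^\infty\big(\log(1+\omega z)-\omega z\mathbf 1_{z\le1}\big)\frac{\mathrm dz}{z^2}=\omega(1-\log\omega).\tag{4}$$
For $\omega>0$ they follow by integration by parts, and in general by analytic continuation. Their real parts extend to $\omega=e^{i\pi}$ by dominated convergence.

**The case $k>2$.** Choose $s\in(1,2]$ with $sp<1$. Since $\varphi(z)\le-\xi z+2z^s$ and $\mathbb E[\xi B]=\gamma$, we obtain $\chi\le-\gamma\,\mathbb Ec(t)+C\gamma^sd^{s/2}$. This proves statement 1.

**The case $k=2$.** Here $c(t)=T/(e^{2t}-1)$ has density $1/(2x(x+T))$ on $[c(T),\infty)$. Thus
$$\mathbb E[\varphi(Bc(t))\mid G]=\frac B2\int_{Bc(T)}^\infty\frac{\varphi(z)\,\mathrm dz}{z(z+BT)}.$$
Write $\varphi(z)=\tilde\varphi(z)-\xi z\mathbf 1_{z\le1}$. We have
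$$\Big|\frac{\mathbf 1_{z\ge Bc(T)}}{z(z+BT)}-\frac1{z^2}\Big|\lesssim B^{1/2}z^{-5/2},\qquad\int_0^\infty|\tilde\varphi(z)|z^{-5/2}\,\mathrm dz\lesssim1.$$
By (4), $\tilde\varphi$ therefore contributes $\frac B2(\cos\psi+\psi\sin\psi)+O(B^{3/2})$, and $\cos\psi+\psi\sin\psi=\frac\pi2+O(\xi)$. The linear term contributes $-\frac{\xi B}2\log\frac{1+BT}{B(c(T)+T)}$ if $Bc(T)\le1$, and zero otherwise. In both cases,
$$\mathbb E[\varphi(Bc(t))\mid G]=\frac B2\Big(\frac\pi2+\xi\log B\Big)+O(\xi B+B^{3/2}).$$
Statement 2 now follows from $\mathbb E[\xi B]=\gamma$ and
$$\mathbb EB=\gamma\big(\sqrt{2d/\pi}+O(1)\big),\qquad\mathbb E[\xi B\log B]=\gamma\big(\log(\gamma\sqrt d)+O(1)\big),\qquad\mathbb EB^{3/2}\lesssim\gamma^{3/2}d^{3/4}\le\gamma.$$

**The case $k<2$.** The density of $c(t)$ is $O(x^{-1-a})$ and is asymptotic to $c_1ax^{-1-a}$, where $c_1=T^{a-1}/2$. Dominated convergence and (4) give
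$$\gamma^{-a}\chi\longrightarrow\frac{c_1\pi}{\sin\pi a}\,\mathbb E|G|^{2a}\,F_d(a).$$
For $d=1$ we have $F_1(a)=\cos\pi a$, so $k_1=0$. For $d\ge2$, the function $F_d$ is positive on $(0,\frac12]$, and $F_d(1)=-\mathbb E\xi^2<0$. For $a\in(\frac12,1)$, the function $\xi\mapsto\cos(a\psi)$ changes sign once, from positive to negative, at some $\xi_0\in(0,1)$. At any zero of $F_d$,
$$F_d'(a)=\mathbb E[\xi^a\log(\xi/\xi_0)\cos(a\psi)]-\mathbb E[\xi^a\psi\sin(a\psi)]<0.$$
Hence the zero is unique, and the signs are as stated.

Finally, take $a=1-x/\sqrt d$ with $x>0$. Then $\cos(a\psi)=\sin\big(\frac{\pi x}{2\sqrt d}-a\arcsin\xi\big)$. The variable $\sqrt d\,\xi$ converges in law to $|G_1|$, and each of its moments is bounded in $d$. Therefore
$$d^{(a+1)/2}F_d(a)\to\mathbb E\big[|G_1|\big(\tfrac{\pi x}2-|G_1|\big)\big]=x\sqrt{\pi/2}-1.$$
It follows that $1-a_d\sim\sqrt{2/(\pi d)}$, and we conclude with $2-k_d=2(1-a_d)/a_d$. ∎

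## Appendix B. Proof of the Convergence Theorem

**Additional notation.** From now on, $\bar U=(X_0,0,b)$ and $Y=1+|X_0|+|Z|$. Both are independent of $t$, and $Y$ has all moments. Since $\kappa$ is a Lipschitz function of the angle,
$$|U|+|\bar U|\lesssim Y,\qquad|U-\bar U|\lesssim\sqrt t\,Y,\qquad|K(u,u')-K(u,u'')|\lesssim|u||u'-u''|.\tag{5}$$
The reproducing property gives the following bounds for $w\in\mathcal H$ (compare Bietti and Mairal, 2019):
$$|w(U)|\le\|w\|_{\mathcal H}|U|,\qquad|w(U)-w(\bar U)|\lesssim\|w\|_{\mathcal H}\,t^{1/4}Y.\tag{6}$$

Fix $h\in\mathcal H_0$ and set
$$\Delta=\|h-f^\dagger\|_\mu^2,\qquad w_j=f_j-h,\qquad\Psi_j=\|w_j\|_{\mathcal H}^2+1+\|h\|_{\mathcal H}^2+\Delta\tau_j.$$
The quantity $\Delta$ is finite by (6) and Lemma D.1.

**Lemma B.1.** *There is $C_1$, independent of $h$, such that for all sufficiently small $\gamma_j$,*
$$\mathbb E[\Psi_{j+1}^{1/4}\mid f_j]\le\Big(1+\frac{C_1\gamma_j}{\log(1/\gamma_j)}\Big)\Psi_j^{1/4}+\gamma_j\Psi_j^{-3/4}\Big(\frac\Delta2-\frac{\|w_j\|_{\gamma_j}^2}8\Big).$$

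*Proof.* We condition on $f_j$ and drop the index $j$. Let $\epsilon=\gamma^{1/10}$ and $\mathcal C=\{t\ge\epsilon|U|\}$. Put $\zeta=h(U)-X_0=h(U)-h(\bar U)$, so that $|\zeta|\lesssim\sqrt\Psi\,t^{1/4}Y$. Expanding (2) and discarding a nonpositive term gives $\Psi_{j+1}/\Psi\le1+x+z^2$, where
$$x=\frac\gamma\Psi\Big(\Delta-2c\,\mathbf 1_{\mathcal C}|w(U)|^2-2c\langle w(U),\zeta\rangle\Big),\qquad z=\frac{\gamma c\,|U|\,|w(U)+\zeta|}{\sqrt\Psi}.$$
With $H(z)=z^2\wedge\sqrt z$,
$$(1+x+z^2)^{1/4}\le1+\frac x4+|x|^{5/4}+H(z).\tag{7}$$
Indeed, for $x\ge-\frac12$ the left side is at most $(1+x)^{1/4}+H(z)$. For $x<-\frac12$ it is at most $1+H(z)$, while $x/4+|x|^{5/4}\ge0$.

*Step 1: the terms in $x$.* Since $c\lesssim1/t$, we have $|x|\lesssim\gamma(Y/\epsilon+t^{-3/4}Y^2)$. Hence $\mathbb E|x|^{5/4}\lesssim\gamma^{9/8}$. Outside $\mathcal C$ we have $t\lesssim\epsilon Y$, so
$$\mathbb E[c\,\mathbf 1_{\mathcal C^c}|w(U)||\zeta|]\lesssim\Psi\epsilon^{1/4},\qquad\mathbb E[(c\wedge\epsilon^{-1/2})\mathbf 1_{\mathcal C^c}|w(U)|^2]\lesssim\Psi\epsilon^{1/2}.$$
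The function $w\mathbf 1_{\mathcal C}$ is homogeneous and belongs to $L_2(\mu)$. By Lemma D.1,
$$-2\mathbb E[c\,\mathbf 1_{\mathcal C}\langle w(U),\zeta\rangle]=-2\langle w\mathbf 1_{\mathcal C},h-f^\dagger\rangle_\mu\le\|w\mathbf 1_{\mathcal C}\|_\mu^2+\Delta.$$
Together these bounds give $\mathbb Ex\le\gamma\Psi^{-1}(2\Delta-\|w\|_\gamma^2)+C\gamma^{41/40}$.

*Step 2: the term in $z$.* If $p<1$, choose $s\in(1,2]$ with $sp<1$. Then $z\lesssim\gamma cY^2$ and $\mathbb EH(z)\le\mathbb Ez^s\lesssim\gamma^s$, which suffices.

Let $p=1$, and put $r^2=\mathbb E|w(\bar U)|^2/\Psi$. By (6),
$$z\lesssim\frac{\gamma Y|w(\bar U)|}{t\sqrt\Psi}+\gamma t^{-3/4}Y^2.$$
The function $H$ is increasing and satisfies $H(2z)\le4H(z)$, $H(z)\le z^{5/4}$ and $\int_0^\infty H(B/t)\,\mathrm dt=3B$. Integrating first in $t$ gives
$$\mathbb EH(z)\lesssim\gamma r+\gamma^{5/4}.$$
On the other hand, (6) gives $\mathbb E[|w(U)|^2\mid t]\ge\Psi(r^2/2-C\sqrt t)$. For $\gamma^{1/20}\le t\le\gamma^{1/40}$ we have $c(t)\wedge\gamma^{-1/20}\asymp1/t$. Integrating over this range,
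$$r^2\log(1/\gamma)\lesssim\|w\|_\gamma^2/\Psi+\gamma^{1/80}.$$
Young's inequality now yields
$$\mathbb EH(z)\le\frac{\gamma\|w\|_\gamma^2}{8\Psi}+\frac{C\gamma}{\log(1/\gamma)}.$$
Inserting Steps 1 and 2 into (7) proves the lemma. ∎

*Proof of Theorem 4.1.* Choose $\varepsilon_0\le1/(16C_1)$ so small that (3) forces $\gamma_j$ into the range of Lemma B.1. Then
$$1+\frac{C_1\gamma_j}{\log(1/\gamma_j)}\le1+\frac{\gamma_j}{16\tau_j}\le\Big(\frac{\tau_{j+1}}{\tau_j}\Big)^{1/8}.$$
Since $\Psi_j\ge\Delta\tau_j$, the lemma shows that
$$\tau_j^{-1/8}\Psi_j^{1/4}+\frac18\sum_{i<j}\gamma_i\tau_{i+1}^{-1/8}\Psi_i^{-3/4}\|w_i\|_{\gamma_i}^2+\frac{\Delta^{1/4}}2\sum_{j\le i<n}\gamma_i\tau_i^{-7/8},\qquad0\le j\le n,$$
is a nonnegative supermartingale. Its initial value is at most $R=\Psi_0^{1/4}+8\Delta^{1/4}\tau_n^{1/8}$. By the maximal inequality, it stays below $R/\delta$ with probability at least $1-\delta$. On this event, $\Psi_i^{3/4}\le\tau_n^{3/8}(R/\delta)^3$ for all $i\le n$, and hence
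$$\sum_{i<n}\gamma_i\|w_i\|_{\gamma_i}^2\le8\sqrt{\tau_n}\,(R/\delta)^4\lesssim\delta^{-4}\big(\sqrt{\tau_n}\,(1+\|h\|_{\mathcal H}^2)+\tau_n\Delta\big).$$
Use $\|f_i-f^\dagger\|_{\gamma_i}^2\le2\|w_i\|_{\gamma_i}^2+2\Delta$, and choose $h$ within a factor two of the infimum. Lemma D.1 gives $\mathcal A(\tau)\to0$. ∎

## Appendix C. Proof of the Divergence Theorem

Throughout, $k<2$ and $\gamma$ is sufficiently small. Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+2}$, let $\|\cdot\|_\infty$ be the supremum norm on $\mathbb S$, and put $V=\bar U/|\bar U|$. Define a probability measure on $\mathbb S$ by
$$\varpi(E)=\mathbb E[|\bar U|^{2a}\mathbf 1_E(V)]\big/\mathbb E|\bar U|^{2a}.$$
By Assumption 1, $\mathbb E|\bar U|^{-s}<\infty$ for every $s<2$.

### C.1 Preliminary estimates

**Lemma C.1.** *There is $\eta\in(0,a)$ such that, with $s=a-\eta$ and $c=c(t)$, for all $B\ge0$ and $z>0$,*
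$$\mathbb E[Bc\wedge1]\asymp(B\wedge1)^a,\qquad\mathbb E[Bc\,\mathbf 1_{Bc\le z}]\lesssim B^az^{1-a},$$
$$\mathbb E[(1+Bc)^s-1]\lesssim B^a,\qquad\mathbb E[|1-Bc|^s-1]\ge(B\wedge1)^a.$$

*Proof.* The upper bounds follow by integrating $\mathbb P(Bc>x)\lesssim(B/x)^a$. For a small constant $c_2\le T$ and $t_B=c_2(B\wedge1)^a$, we have $Bc(t)\ge2(t_B/t)^p$. This gives the lower bound in the first estimate.

For the last estimate, use $|1-x|^s-1\ge\frac12x^s\mathbf 1_{x\ge2}-(x\wedge1)$ and
$$\mathbb E[(Bc)^s\mathbf 1_{Bc\ge2}]\ge\frac1T\int_0^{t_B}(t_B/t)^{ps}\,\mathrm dt=\frac{a\,t_B}{T\eta}.$$
The claim follows by taking $\eta$ small. ∎

**Lemma C.2.** *Uniformly over $v'\in\mathbb S$, integers $D\ge1$, Borel sets $E$, and $v\in\operatorname{supp}\varpi$,*
$$\int\langle\cdot,v'\rangle^{2D}\,\mathrm d\varpi\lesssim D^{-1/12},\qquad\mathbb P(V\in E)\lesssim\varpi(E)^{1/3},\qquad\|K(\cdot,v)\|_{L_1(\varpi)}\asymp1.$$

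*Proof.* Since $d\ge2$, some unit vector $e\in\mathbb R^d\times\{0\}^2$ is orthogonal to $v'$. Then $\langle V,v'\rangle^2\le1-\langle V,e\rangle^2$. For $h\in(0,1]$ and $R=h^{-1/(2d)}$, Assumption 1 gives
$$\mathbb P(|\langle V,e\rangle|\le h)\le\mathbb P(|\bar U|>R)+ChR^d\lesssim\sqrt h.$$
Taking $h=D^{-1/3}$ yields $\mathbb E\langle V,v'\rangle^{2D}\lesssim D^{-1/6}$, and Cauchy–Schwarz proves the first bound. The second follows from Hölder's inequality and $\mathbb E|\bar U|^{-a}<\infty$. The third quantity is continuous in $v$, and it is positive on the compact support of $\varpi$ because $K(v,v)=\frac12$. ∎

### C.2 The effect of one label

With probability at least $1-e^{-S/2}$, some index in $[n-2L,n-L)$ has $t_j\in[T\gamma^a/2,T\gamma^a]$. Condition on the first such index, on its time, and on all earlier samples. Relabel this sample as $0$ and the later ones as $1,\dots,n'$, where $L\le n'<2L$. The later samples, and the data point and noise of sample $0$, keep their original joint law. Write $X^*$ for that data point, and $\mathbb E_j$ for expectation given samples $0,\dots,j$. We still call the final iterate $f_n$.

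Define scalar functions by
$$g_0=K(\cdot,U_0)/|U_0|,\qquad g_j=g_{j-1}-\gamma_jc(t_j)\,g_{j-1}(U_j)K(\cdot,U_j).$$
Since (2) is affine,
$$f_n=F+\gamma_0c(t_0)|U_0|\,g_{n'}X^*,\qquad\gamma_0c(t_0)\asymp1,\tag{8}$$
where $F$ and $g_{n'}$ depend on sample $0$ only through $U_0$.

We compare $g_j$ with a kernel expansion at the noiseless inputs. Put $\omega_0=1$ and
$$\omega_j=-\gamma_jc(t_j)|\bar U_j|^2g_{j-1}(V_j),\qquad\bar g_j=\sum_{i\le j}\omega_iK(\cdot,V_i),\qquad M_j=\sum_{i\le j}|\omega_i|.$$

**Lemma C.3.** *There is $\vartheta\in(0,(1-a)/3]$ such that, if $S\le\gamma^{-\vartheta}$, the event*
$$\Omega=\big\{\operatorname{Lip}(g_j)\le CM_j\text{ and }\|g_j-\bar g_j\|_\infty\le\gamma^\vartheta M_j\text{ for all }j\le n'\big\}$$
*has probability at least $1-C\gamma^\vartheta$.*

*Proof.* Let $e_0=\big|U_0/|U_0|-V_0\big|$ and $e_j=\gamma c(t_j)\sqrt{t_j}\,Y_j^2$ for $j\ge1$. By (5) and homogeneity, $\|g_0-\bar g_0\|_\infty\lesssim e_0$ and
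$$\operatorname{Lip}(g_j)\le(1+Ce_j)\operatorname{Lip}(g_{j-1})+C|\omega_j|,$$
$$\|g_j-\bar g_j\|_\infty\le\|g_{j-1}-\bar g_{j-1}\|_\infty+Ce_j\operatorname{Lip}(g_{j-1}).$$
So $\Omega$ holds when $\sum_je_j\le\gamma^\vartheta/C$. Choose $s'\in(a,1]$ with $s'(p-\frac12)<1$. Then
$$\mathbb E\Big(\sum_{j\ge1}e_j\Big)^{s'}\lesssim n'\gamma^{s'}\lesssim S\gamma^{s'-a},\qquad\mathbb Ee_0\lesssim\gamma^{a/2}\,\mathbb E[Y/|\bar U|]\lesssim\gamma^{a/2}.$$
Markov's inequality concludes the proof, with $\vartheta=\min\{(s'-a)/3,\,a/4\}$. ∎

### C.3 Little mass falls in small sets

Put
$$N_j=\|\bar g_j\|_{L_1(\varpi)},\qquad r_j=\frac{N_j}{M_j}\le\frac12,\qquad x_{j+1}=\frac{|\omega_{j+1}|}{M_j},\qquad I_j=\gamma^a\int\Big|\frac{g_j}{M_j}\Big|^a\mathrm d\varpi.$$
For $\ell\ge1$, let $\varsigma=\varsigma(\ell)$ be the first $j\le n'$ at which
$$\log M_j>\ell,\qquad\text{or}\qquad\|g_j-\bar g_j\|_\infty>\gamma^\vartheta M_j,\qquad\text{or}\qquad r_j<2\gamma^\vartheta.\tag{9}$$
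Set $\varsigma=n'$ if there is no such $j$. For $j<\varsigma$ we have $\|g_j\|_\infty\le M_j$ and $\|g_j\|_{L_1(\varpi)}\ge N_j/2$. Also $M_j=\prod_{i=1}^j(1+x_i)$. Hence
$$\tfrac12\gamma^ar_j\le I_j\le\gamma^a\quad(j<\varsigma),\qquad\sum_{j=1}^\varsigma(x_j\wedge1)\le1+\frac\ell{\log2}\le3\ell.\tag{10}$$

The next proof uses a fractional power as a Lyapunov function, a standard device for heavy-tailed walks (Menshikov et al., 2016). We apply it to the ratio $r_j$.

**Lemma C.4.** *We have $\mathbb E\sum_{j<\varsigma}I_j\lesssim\ell$. Moreover, let $\phi_j:\mathbb S\to[0,1]$ be determined by samples $0,\dots,j$, with $\int\phi_j\,\mathrm d\varpi\le\epsilon$ for a deterministic $\epsilon$. Then*
$$\mathbb E\sum_{j<\varsigma}(x_{j+1}\wedge1)\,\phi_j(V_{j+1})\lesssim\epsilon^\eta\ell.$$

*Proof.* Let $j<\varsigma$. We have $x_{j+1}=Bc(t_{j+1})$, where
$$B=\gamma_{j+1}|\bar U_{j+1}|^2|g_j(V_{j+1})|/M_j$$
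is independent of $t_{j+1}$ given the past. It satisfies $\mathbb E_jB^a\asymp I_j\ge\gamma^{a+\vartheta}$ and $\mathbb E_jB\lesssim\gamma$. Since $(B\wedge1)^a\ge B^a-B$, Lemma C.1 gives $\mathbb E_j[x_{j+1}\wedge1]\asymp I_j$. The first claim follows from (10).

By the triangle inequality, $N_{j+1}\ge N_j|1-B'c(t_{j+1})|$, where $B'=B\|K(\cdot,V_{j+1})\|_{L_1(\varpi)}/r_j$. By Lemma C.2,
$$\mathbb E_jB'^a\asymp I_jr_j^{-a}\ge\gamma^{a+\vartheta},\qquad\mathbb E_jB'\lesssim\gamma^{1-\vartheta}=o(\gamma^{a+\vartheta}).$$
The last estimate of Lemma C.1 therefore gives
$$M_j^{-s}\,\mathbb E_j[N_{j+1}^s-N_j^s]\gtrsim I_jr_j^{-\eta}.$$
Now use the identity
$$r_{j+1}^s-r_j^s=M_j^{-s}(N_{j+1}^s-N_j^s)-r_{j+1}^s\big((1+x_{j+1})^s-1\big).$$
With the third estimate of Lemma C.1, it yields $\mathbb E_j[r_{j+1}^s-r_j^s]\ge C^{-1}I_jr_j^{-\eta}-CI_j$. Since $0\le r_j\le1$, summing up to $\varsigma$ gives
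$$\mathbb E\sum_{j<\varsigma}I_jr_j^{-\eta}\lesssim\ell.$$
The second claim follows because Lemma C.1 and (10) imply
$$\mathbb E_j[(x_{j+1}\wedge1)\phi_j(V_{j+1})]\lesssim\gamma^a\int\Big|\frac{g_j}{M_j}\Big|^a\phi_j\,\mathrm d\varpi\le I_j\wedge(\gamma^a\epsilon)\le I_j\Big(\frac{2\epsilon}{r_j}\Big)^\eta.\qquad∎$$

### C.4 The kernel sections do not cancel

**Lemma C.5.** *There are constants $Q$ and $\ell_0$ such that, for every $\ell\ge\ell_0$, with probability at least $1-C/\ell$, we have $r_j\ge\ell^{-Q}$ for all $j\le\varsigma(\ell)$.*

*Proof.* Each of the three steps excludes an event of probability $O(1/\ell)$ by Markov's inequality. Its conclusion then holds for all $j\le\varsigma$ at once.

*Step 1: few coefficients carry half of the mass.* Let $z=\ell^{-2/(1-a)}$. By Lemmas C.1 and C.4,
$$\mathbb E\sum_{i=1}^\varsigma x_i\mathbf 1_{x_i\le z}\lesssim z^{1-a}\ell=1/\ell.$$
We may therefore assume that this sum is at most $\frac12$. The indices $i\le j$ with $i=0$ or $x_i>z$ then carry mass at least $M_j/2$. By (10), there are at most $4\ell/z$ of them. Cauchy–Schwarz gives
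$$\sum_{i\le j}\omega_i^2\ge\delta M_j^2,\qquad\delta:=z/(16\ell).$$

*Step 2: the kernel energy is large.* Let $D=\lceil(\ell^2/\delta)^{12/\eta}\rceil$ and
$$\phi_j(v)=M_j^{-1}\sum_{i\le j}|\omega_i|\langle v,V_i\rangle^{2D}.$$
By Lemmas C.2 and C.4, the sum $\sum_{i=1}^\varsigma(x_i\wedge1)\phi_{i-1}(V_i)$ has mean $O(\delta/\ell)$. We may assume that it is at most $\delta/4$. For $1\le i\le j$ we have $|\omega_i|M_{i-1}\le M_j^2(x_i\wedge1)$, so
$$\sum_{i,l\le j}\omega_i\omega_l\langle V_i,V_l\rangle^{2D}\ge\sum_{i\le j}\omega_i^2-2\sum_{i=1}^j|\omega_i|M_{i-1}\phi_{i-1}(V_i)\ge\frac\delta2M_j^2.$$
Every term of the series (1) is a positive semidefinite kernel. Hence
$$\sum_{i\le j}\omega_i\bar g_j(V_i)\ge\delta'M_j^2,\qquad\delta':=\kappa_D\delta/2.\tag{11}$$

*Step 3: from energy to the $L_1$ norm.* Let $h=(\delta'/\ell^2)^{3/\eta}$. Partition $\mathbb S$ into $O(h^{-d-1})$ cells of diameter at most $h$. Let $E$ be the union of the cells of $\varpi$-measure less than $h^{d+2}$, so that $\varpi(E)\lesssim h$. By Lemmas C.2 and C.4, we may assume that $V_0\notin E$ and $\sum_{i=1}^\varsigma(x_i\wedge1)\mathbf 1_E(V_i)\le\delta'/4$. Then
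$$\sum_{i\le j}|\omega_i|\mathbf 1_E(V_i)\le\delta'M_j/4.$$
The function $\bar g_j$ is bounded by $M_j$ on $\mathbb S$ and is $CM_j$-Lipschitz. For $v\notin E$, averaging over the cell of $v$ gives $|\bar g_j(v)|\le h^{-d-2}N_j+ChM_j$. For large $\ell$ we have $Ch\le\delta'/4$, and (11) implies
$$\delta'M_j^2\le\tfrac12\delta'M_j^2+h^{-d-2}N_jM_j.$$
Thus $r_j\ge\delta'h^{d+2}/2$. Since $\kappa_D\asymp D^{-3/2}$, this is at least $\ell^{-Q}$ for a constant $Q$. ∎

### C.5 Final bound

Take $\theta=\min\{\vartheta/(2Q+1),\,1/(Q+3)\}$ and assume that $\log^{2(Q+2)}(1/\gamma)\le S\le\gamma^{-\theta}$. Then $S^{-2Q}\ge2\gamma^\vartheta$. Consequently, for $\ell_0\le\ell\le S^2$, only the first condition in (9) can occur on the intersection of $\Omega$ with the event of Lemma C.5.

*Growth of the mass.* Take $\ell=\ell_1:=S^{1/(Q+2)}$. By Lemma C.4, $\sum_{j<\varsigma}I_j<\ell_1^2/2$ with probability at least $1-C/\ell_1$. On the event of Lemma C.5, (10) shows that this sum is at least $\varsigma\gamma^a\ell_1^{-Q}/2$. Hence $\varsigma<S\gamma^{-a}\le n'$. Therefore $M_{n'}\ge e^{\ell_1}$ with probability at least $1-C/\ell_1$.

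*The ratio at the final time.* Now take $\ell=S^2$. Since $s\log(1+x)\le(1+x)^s-1$, Lemma C.1 and (10) give $\mathbb E\log M_\varsigma\lesssim n'\gamma^a\lesssim S$. With probability at least $1-C/S$, none of the conditions in (9) occurs, and $r_{n'}\ge S^{-2Q}$.

*The norm in $L_2(\rho)$.* Write $g=g_{n'}$ and $M=M_{n'}$. On the events above, taking expectations over a fresh sample,
$$S^{-2Q}M\lesssim\|g\|_{L_1(\varpi)}\lesssim\mathbb E\big[|\bar U|^{2a-1}|g(\bar U)|\big]\lesssim\big(\mathbb Eg(\bar U)^2\big)^{1/2}.$$
The function $g$ is $CM$-Lipschitz. By (5), the same lower bound holds for $\mathbb E[g(U)^2\mid t]^{1/2}$ whenever $t\le S^{-4Q}/C$. Thus $\|g\|_\rho\gtrsim S^{-4Q}e^{\ell_1}$. The densities $p_t$ are uniformly bounded, so $\mathbb P(|U_0|\le1/S)\lesssim1/S$. We conclude that
$$\mathbb P\big(\|\gamma_0c(t_0)|U_0|\,g_{n'}\|_\rho\ge e^{\ell_1/2}\big)\ge1-C/\ell_1.\tag{12}$$

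*Anti-concentration of the label.* Condition on $U_0$ and on samples $1,\dots,n'$. These determine $F$, $g_{n'}$ and the event in (12). On that event, (8) shows that the values of $X^*$ for which $\|f_n-f\|_\rho\le e^{\ell_1/4}$ form a set of diameter at most $2e^{-\ell_1/4}$.

By Bayes' rule, the conditional density of $X^*$ is at most $C\gamma^{-ad/2}/p_{t_0}(X_{t_0})$. The moment assumption bounds $\int\sqrt{p_t}$ uniformly in $t$, so
$$\mathbb P\big(p_{t_0}(X_{t_0})\le S^{-2}\big)\le S^{-1}\int\sqrt{p_{t_0}}\lesssim1/S.$$
Removing all the conditioning except that on $f_{n-2L}$, we obtain
$$\mathbb P\big(\|f_n-f\|_\rho\le e^{\ell_1/4}\big)\lesssim e^{-S/2}+\ell_1^{-1}+S^2\gamma^{-ad/2}e^{-d\ell_1/4}\lesssim\ell_1^{-1},$$
because $\ell_1\ge\log^2(1/\gamma)$. Since $\ell_1/4\ge S^\theta$, Theorem 4.2 follows. ∎

### C.6 Proofs of the corollaries

*Proof of Corollary 4.1.* For the harmonic schedule, $\tau_j\le1+C_\gamma(1+\log(j+1))$, so (3) holds when $C_\gamma$ is small. Also $\tau_n\to\infty$. Statement 1 follows from Theorem 4.1, by Markov's inequality for $J_n$ and by convexity for the average.

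For statement 2, split the indices into the intervals $\{j:2^{-l-1}<\gamma_j\le2^{-l}\}$. Take $\gamma=2^{-l}$ and $S=\gamma^{-\theta}$. For large $l$, Theorem 4.2 applies to all indices of the $l$-th interval except its first $O(2^{l(a+\theta)})$. Since $a+\theta<1$, the steps at all excluded indices have a finite sum. Hence, with probability tending to one, $J_n$ is not excluded and lies in an interval with arbitrarily large $l$. This proves divergence.

For a polynomial schedule, apply Theorem 4.2 with $\gamma=2\gamma_n$ and $S=\gamma^{-\theta}$. The window has length $o(n)$, so its steps lie in $[\gamma/2,\gamma]$ for large $n$. ∎

*Proof of Corollary 4.2.* The probability that a sample in the window has $c(t_j)>c_\infty$ is $O(Lc_\infty^{-a})=O(1/S)$. Otherwise, the modified recursion agrees on the window with (2) started from the same $f_{n-2L}$. ∎

## Appendix D. Additional Derivations

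**Lemma D.1.** *Let $2\le k\le4$. The minimizer $f^\dagger$ exists and is unique $\rho$-almost everywhere. For every homogeneous $w\in L_2(\mu)$,*
$$\mathbb E[c(t)\langle w(U),f^\dagger(U)-X_0\rangle]=0.$$
*Moreover, $\inf_{h\in\mathcal H_0}\|h-f^\dagger\|_\mu=0$.*

*Proof.* Let $\mathrm{id}(u)=x$. By Jensen's inequality, $\|f^\star-\mathrm{id}\|_\mu^2\le\mathbb E[c(t)|X_0-X_t|^2]<\infty$. The functions $|u|\varphi(u/|u|)$ in $L_2(\mu)$ form a closed subspace. It is isometric to $L_2(\tilde\mu)$, where $\tilde\mu$ is the image of $|u|^2\mu(\mathrm du)$ on the hemisphere $\{v\in\mathbb S:v_{d+1}>0\}$. The function $f^\dagger-\mathrm{id}$ is the orthogonal projection of $f^\star-\mathrm{id}$ onto this subspace. This gives existence, uniqueness and orthogonality.

The measure $v_{d+1}^4\tilde\mu$ has mass at most $\mathbb E[c(t)t^2]<\infty$. Continuous functions with compact support in the open hemisphere extend to even continuous functions on $\mathbb S$. By the Stone–Weierstrass theorem, even polynomial maps $P$ are therefore dense in $L_2(v_{d+1}^4\tilde\mu)$. Equivalently, the functions $v_{d+1}^2P(v)$ are dense in $L_2(\tilde\mu)$. By (1), $\mathcal H$ contains all linear maps and the homogeneous extensions of all even polynomials. Hence $h(u)=x+|u|v_{d+1}^2P(v)$, with $v=u/|u|$, belongs to $\mathcal H_0$, and these functions approximate $f^\dagger$. ∎

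The last lemma is the standard infinite-width limit (Jacot et al., 2018). We include the argument to show that it needs no integrability of $c$.

**Lemma D.2.** *Let $f_j^m$ be the network of width $m$ after $j$ SGD steps, run on the samples used in (2). For every $n$ and every schedule, $\max_{j\le n}\|f_j^m-f_j\|_\rho\to0$ in probability as $m\to\infty$.*

*Proof.* Condition on the samples, and put $y_j^m=\gamma_jc(t_j)(f_j^m(U_j)-X_0^{(j)})$. The update is
$$W_i^{(j+1)}=W_i^{(j)}-m^{-1/2}\,\mathbf 1\{\langle W_i^{(j)},U_j\rangle\ge0\}\,\langle A_i,y_j^m\rangle U_j.$$
By induction, there is $R$, independent of $m$ and of the initialization, such that up to time $n$
$$|W_i^{(j)}-W_i^{(0)}|\le R/\sqrt m,\qquad|f_j^m(u)|\le R|u|,\qquad|y_j^m|\le R.$$
Fix $u\neq0$. The expected fraction of neurons with $|\langle W_i^{(0)},u'\rangle|\le R|u'|/\sqrt m$ for some $u'\in\{u,U_0,\dots,U_{n-1}\}$ is $O(m^{-1/2})$. All other neurons keep their activations at these points, and each neuron contributes $O(1/m)$ to $f_j^m(u)$. The law of large numbers gives
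$$f_j^m(u)=-\sum_{l<j}K(u,U_l)\,y_l^m+o_{\mathbb P}(1).$$
By induction on $j$, $f_j^m(u)\to f_j(u)$ in probability. Dominated convergence, first in $u$ and then over the samples, completes the proof. ∎
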